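# QUADRATIC CAPACITY NEAR EVERY REGULAR REFERENCE: A $d^{-1/6}$ THRESHOLD FOR WIDE, DEEP SWIGLU DECODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a generalization bound centered on a pretrained decoder is vacuous, the fault may lie with the proof or with the hypothesis class. We identify a radius above which it lies with the class. Consider a decoder of width $d$ with $L$ blocks, RMS normalization and SwiGLU, and let each feedforward matrix move by at most $\tau\le1$ in nuclear norm. Assume that the reference is $\Lambda$-regular at a single input: its weights, last-position preactivations and local attention derivatives are bounded in terms of $\Lambda$, and no block collapses the signal. If $\tau^3\sqrt d\ge(\Lambda d^{1/L})^p$, where $p$ is a large absolute constant, we prove that the class shatters $d^2/(25\Lambda^2)$ nearby continuous inputs with logit margin $\Lambda$. At fixed, sufficiently large depth and with $\Lambda=d^{o(1)}$, a ball of radius $d^{-1/6+O(1/L)}$ therefore requires $d^{2-o(1)}$ samples in the worst case over distributions, for every learning rule. This matches the parameter count up to $d^{o(1)}$. Both the exponent $1/6$ and the order of the correction $1/L$ are optimal for a statement covering all regular references. The proof uses rank-one edits that leave the forward pass unchanged while turning one neuron per block into an amplifier.

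## 1 INTRODUCTION

Fine-tuning moves a model a short distance, and norm-based theory tries to convert that distance into a sample complexity far below the parameter count. For classical networks this succeeds. Take a fixed-depth sigmoid or softplus network of width $d$, with inputs in $[-1,1]^d$. A Frobenius ball of bounded radius around any reference with bounded spectral norms needs only $\widetilde O(d)$ samples at fixed accuracy, although it has order $d^2$ parameters (Daniely & Granot, 2019).

Anonymous (2027), which we call the source paper, pursues this program for the Llama-type block. It derives an explicit covering bound and proves when that bound must equal the loss range. On a 1.1B checkpoint it estimates a product of sublayer Jacobian norms near $10^{40.6}$ and a composed Jacobian norm near $10^{3.7}$. It therefore proposes bounding composed derivatives uniformly over the parameter neighborhood. It proves no lower bound for the class, so its motivating question remains: *around a given reference, how large can the neighborhood be before no certificate can work?*

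A lower bound built around a specially designed reference would not answer this question, since a trained reference might be better behaved. We take the reference as given and assume only conditions on one of its forward passes. Our contributions are the following.

1. In Section 2, we give an explicit product that bounds the composed Jacobian from below somewhere in the neighborhood. The bound is attained by a model with exactly the same hidden states as the reference on the chosen input.
2. In Section 3.2, we prove the main theorem. Around every $\Lambda$-regular reference, the condition $\tau^3\sqrt d\ge(\Lambda d^{1/L})^p$ forces the class to shatter $d^2/(25\Lambda^2)$ continuous inputs. This gives distribution-free lower bounds for uniform convergence and for arbitrary learning rules.
3. In Section 3.3, we prove matching upper bounds at fixed depth. The capacity is at most $d^{2+o(1)}$ when $\Lambda=d^{o(1)}$. The radius at which all such references reach this capacity is $d^{-1/6+\Theta(1/L)}$.

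The main theorem is asymptotic. We do not optimize $p$, and we draw no numerical conclusion from it for the checkpoints studied in the source paper.

### 1.1 Related literature

Bartlett et al. (2017) and Golowich et al. (2018) prove lower bounds involving products of layer norms for classes centered at zero. The closest earlier result with a nonzero center is due to Magen & Shamir (2023). They construct a reference matrix and a Lipschitz nonlinearity for which a unit Frobenius ball has fat-shattering dimension growing with the size. Here the nonlinearity is the deployed one, and we do not choose the reference. Yang et al. (2026) give nearly tight VC bounds for hard-attention transformers with unrestricted weights. Nagarajan & Kolter (2019) exhibit failures of uniform convergence on specific learning problems.

The transformer bounds of Edelman et al. (2022), Trauger & Tewari (2024) and Sakai & Imaizumi (2026) use Lipschitz activations and depend on the Euclidean norms of the rows. They do not conflict with our theorem, because RMS-normalized rows have norm of order $\sqrt d$ and SwiGLU grows quadratically. The resulting factor $\sqrt d$ appears in the Lipschitz upper bounds of the source paper and of Pethick (2026). Wei & Ma (2019; 2020) bound generalization through the interlayer Jacobians of the trained model. Such bounds favor some members of the ball over others, and remain available.

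Several ideas in our proof have precedents. Changing derivatives along an orbit while keeping the orbit fixed goes back to Franks (1971). Null-space weight edits are used by Fang et al. (2025), and hand-built amplifying paths by Hong et al. (2022). Our boundary value problem is a finite-depth form of the Lyapunov–Perron method. The upper bounds use parameter counting as in Long & Sedghi (2020) and low-rank truncation as in Sakai & Imaizumi (2026).

### 1.2 Notation

Vectors are rows and Jacobians act on the right. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|h\|_\circ=\|h\|/\sqrt d$. The product $u\cdot v$ is bilinear, also for complex vectors. Let
$$\sigma(x)=\frac{x}{1+e^{-x}},\qquad \mathcal N(h)=\frac{h}{\sqrt{h\cdot h/d+\nu}},\qquad \nu>0 .$$
The function $\sigma$ is holomorphic with bounded derivative on $|\operatorname{Im}x|\le2$. On the real line, $|\sigma(x)|\le|x|$ and $|\sigma'|\le1.4$, and $\sigma(x)\ge x/2$ for $x\ge0$.

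For real $h\neq0$ we have $\|D\mathcal N(h)\|\le(\|h\|_\circ^2+\nu)^{-1/2}$. On the complex ball of radius $\|h\|/4$ about $h$, the map $\mathcal N$ is holomorphic with norm at most $2\sqrt d$. On the ball of half that radius, Cauchy's estimates give
$$\|D\mathcal N\|=O(\|h\|_\circ^{-1}),\qquad \|D^2\mathcal N\|=O(d^{-1/2}\|h\|_\circ^{-2}).\tag{1}$$

## 2 REFERENCE-CENTERED CLASSES AND SILENT EDITS

### 2.1 Decoder and neighborhood

The input is a stream $X\in\mathbb R^{T\times d}$ of embedding vectors. Each of the $L$ blocks applies $H\mapsto H+\mathrm{Att}_\ell(\mathcal N(H))$ and then $H\mapsto H+F_\ell(\mathcal N(H))$. Attention is causal softmax attention, with optional grouped queries, rotary maps and sliding windows. The feedforward branch acts on each row by
$$F_\ell(z)=\sum_{a=1}^{w}\sigma(z\cdot g_{\ell a})\,(z\cdot u_{\ell a})\,o_{\ell a}.$$
Here $g_{\ell a}$ and $u_{\ell a}$ are the columns of the gate and up matrices, and $o_{\ell a}$ are the rows of the down matrix. The scalar multiplying $o_{\ell a}$ is the *activation* of neuron $a$. Normalization gains and residual coefficients are absorbed into the matrices.

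Fix two output tokens, with readout columns $C_1,C_2$. At a final state $h$ their logits are
$$\varphi(h)=(\mathcal N(h)\cdot C_1,\ \mathcal N(h)\cdot C_2).$$
The *score* $f_\theta(X)$ is the first logit minus the second, at the last position.

Given a reference $\theta^0$, let $\Theta_\tau$ consist of the models whose gate, up and down matrices each differ from the reference by at most $\tau$ in nuclear norm. All other weights are frozen. Put
$$\Gamma=\tau^3\sqrt d .$$
A lower bound for $\Theta_\tau$ also holds for the larger Frobenius and spectral balls, and for classes in which more weights vary. In the notation of the source paper, $\Theta_\tau$ obeys the budgets $\tau_j=\tau$, $R_j^{\rm loc}=\tau\sqrt{\max\{d,w\}}$ and $e_E=e_C=0$.

Fix an input $X$, and let $X[x]$ denote $X$ with its last row replaced by $x$. By causality, the states at earlier positions do not depend on $x$. The attention sublayer of block $\ell$ therefore acts on the last row by a map $\mathcal A_\ell:\mathbb R^d\to\mathbb R^d$. For the reference, define
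$$Z_\ell=\mathcal N\circ\mathcal A_\ell,\qquad \Phi_\ell=\mathcal A_\ell+F_\ell\circ Z_\ell,$$
$$h_0=X_T,\qquad h_\ell=\Phi_\ell(h_{\ell-1}),\qquad z_\ell=Z_\ell(h_{\ell-1}).$$
Thus $z_\ell$ is the last of the $T$ normalized rows entering $F_\ell$. Write its component orthogonal to the earlier $T-1$ rows as $\mu_\ell\hat z_\ell$, with $\mu_\ell\ge0$ and $\|\hat z_\ell\|=1$. Let $P_\ell$ project onto the orthogonal complement of all $T$ rows, and set
$$K_\ell=DZ_\ell(h_{\ell-1})P_\ell .$$

### 2.2 Edits that the forward pass cannot see

An edit *preserves the prefix* if it leaves all hidden states at the first $T-1$ positions unchanged. It then leaves every $\mathcal A_\ell$ and $Z_\ell$ unchanged. An edit is *silent* if it preserves the hidden states at all $T$ positions of $X$. We use two kinds of silent edit, and omit the block index in describing them.

**Gate edit.** Suppose $\mu>0$. Choose a neuron with vectors $g,u$, a level $G>0$, and a vector $v$ in the range of $P$. Replace $g,u$ by
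$$g'=g+\frac{G-z\cdot g}{\mu}\hat z,\qquad u'=u+b\hat z+v,\qquad b=\frac{z\cdot u}{\mu}\Big(\frac{\sigma(z\cdot g)}{\sigma(G)}-1\Big).\tag{2}$$
The gate at the last position becomes $G$, and the activation is unchanged at every position.

**Output edit.** Let $P'$ project $\mathbb R^w$ onto the orthogonal complement of the $T$ activation vectors. Add $\alpha^\top e$ to the down matrix, where $\alpha$ is in the range of $P'$ and $e\in\mathbb R^d$. Call neuron $a$ *free* if $P'_{aa}\ge1/2$. Since $\sum_a(1-P'_{aa})\le T$, all but at most $2T$ neurons are free.

### 2.3 Composite transport over the neighborhood

Let $J(\theta)$ be the Jacobian at $X$ of the whole residual stack. As in the source paper, we measure it in the operator norm induced by the maximum Euclidean row norm.

**Theorem 2.1 (A product lower bound for the composite).** *Let $\theta^0$ and $X$ satisfy $\mu_\ell>0$ for all $\ell$. In each block choose a neuron whose vectors $g_\ell,u_\ell,o_\ell$ satisfy $z_\ell\cdot g_\ell\ge0$ and $|z_\ell\cdot u_\ell|\le\tau\mu_\ell/2$. Let $o_0$ be any unit vector. Then some $\theta\in\Theta_\tau$, differing from $\theta^0$ only in these gate and up vectors, has the same hidden states on $X$ and satisfies*
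$$\|J(\theta)\|\ge\|o_L\|\prod_{\ell=1}^L\frac{\tau^2\mu_\ell}{4}\,\|o_{\ell-1}K_\ell\|.\tag{3}$$

*Proof.* Assume the right side is positive, and let $v_\ell$ be the unit vector along $o_{\ell-1}K_\ell$. Apply (2) with $G_\ell=z_\ell\cdot g_\ell+\tau\mu_\ell$ and $v=\pi_\ell\tau v_\ell/2$, where the $\pi_\ell$ are independent uniform signs. Since $|b|\le\tau/2$, each vector changes by at most $\tau$.

The last-row Jacobian $J_\ell$ of the edited block is affine in $\pi_\ell$, with slope $\frac\tau2\sigma(G_\ell)(K_\ell v_\ell^\top)o_\ell$. Hence
$$\mathbb E\big[\pi_1\cdots\pi_L\;o_0J_1\cdots J_L\big]=o_L\prod_{\ell=1}^L\frac\tau2\sigma(G_\ell)\|o_{\ell-1}K_\ell\| .$$
Some choice of signs gives a vector at least this long. Finally, $\sigma(G_\ell)\ge\tau\mu_\ell/2$, and $J_1\cdots J_L$ is a diagonal block of $J(\theta)$. □

The right side of (3) can be computed from one forward pass and $L$ Jacobian-vector products. When $\mu_\ell\asymp\sqrt d$ and the other norms are of order one, it is at least $(c\tau^2\sqrt d)^L$ for a constant $c>0$. In that situation a uniform bound on composed derivatives must grow exponentially with depth once $\tau\gg d^{-1/4}$, however small the composite is at the reference.

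## 3 VACUITY OF THE CLASS: CAPACITY, CONSEQUENCES, AND SHARPNESS

A large derivative at one point does not by itself imply large capacity. This section proves that the capacity is large as well.

### 3.1 Regular references

**Definition 3.1 (Regularity).** Let $\Lambda\ge2$. The reference is *$\Lambda$-regular at $X$* if $T\le d/32$, $d\le w\le\Lambda d$, and the following conditions hold.

- **(R1) Size.** Every branch matrix has spectral norm at most $\Lambda$, and $\|C_1\|,\|C_2\|\le\Lambda$. The preactivations $z_\ell\cdot g_{\ell a}$ and $z_\ell\cdot u_{\ell a}$, and both logits $\varphi(h_L)$, have modulus at most $\Lambda$. Also $\|h_L\|_\circ\ge1/\Lambda$, and at least half of the first-block gates $z_1\cdot g_{1a}$ are at least $-\log\Lambda$.
- **(R2) Smooth attention.** The maps $\mathcal A_\ell$ and $Z_\ell$ extend to holomorphic $\Lambda$-Lipschitz maps on the complex ball of radius $1/\Lambda$ about $h_{\ell-1}$.
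- **(R3) No collapse.** For every $\ell$, we have $\mu_\ell\ge\sqrt d/\Lambda$, and $K_\ell$ has at least $d/\Lambda$ singular values that are at least $1/\Lambda$. For $\ell<L$, at least half of the neurons satisfy $\|o_{\ell a}K_{\ell+1}\|\ge\|o_{\ell a}\|/\Lambda$. Both singular values of $D\varphi(h_L)$ are at least $1/\Lambda$.

These conditions concern one input and at most two adjacent blocks at a time. They require no randomness or independence of the weights, and they allow the feedforward matrices to vanish. They do exclude a last position carrying massive activations (Sun et al., 2024), unless $\Lambda$ is large.

**Proposition 3.2 (Examples).** *In (a) and (b), let $T=1$, $\|h_0\|_\circ=1$, $\nu\le1$ and $32\le d\le w\le4d$.*

*(a) The zero reference, in which all branch matrices vanish and $C_1,C_2,h_0/\sqrt d$ are orthonormal, is regular with an absolute constant $\Lambda$.*

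*(b) Fix $L$, use ungrouped attention, and draw all weights independently from $N(0,1/d)$. With probability tending to one as $d\to\infty$, the reference is $O_L(\sqrt{\log d})$-regular.*

*(c) For general $T$, assume (R1). Suppose that the head dimension, the group size, and the moduli of all query, key and value entries are at most $\Lambda$. Suppose also that the last row has RMS radius at least $1/\Lambda$ at every stage. Then (R2) holds with $\Lambda$ replaced by an absolute power of $\Lambda$.*

The proof is in Appendix E.

### 3.2 Quadratic capacity around every regular reference

**Theorem 3.3 (Main theorem).** *There is an absolute constant $p$ with the following property. Let $\theta^0$ be $\Lambda$-regular at $X$, let $\tau\le1$, and suppose that*
$$\tau^3\sqrt d\ \ge\ \big(\Lambda\,d^{1/L}\big)^p.\tag{4}$$
*Then there are $n\ge d^2/(25\Lambda^2)$ points $x_1,\dots,x_n$, each within Euclidean distance $1/d$ of $h_0$, that are shattered in the following sense. For every $Y\in\{\pm1\}^n$ there is $\theta_Y\in\Theta_\tau$ whose two last-position logits on $X[x_i]$ satisfy*
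$$Y_i\varphi_1\ge\Lambda,\qquad Y_i\varphi_2\le-\Lambda\qquad(i=1,\dots,n).$$
*Every $\theta_Y$ preserves the prefix.*

The proof occupies Appendices A–C. A silent edit raises one gate to order $\tau\sqrt d$, reads a signal with weight $\tau$, and writes it with weight $\tau$. That neuron has gain at least $\Gamma$, up to powers of $\Lambda$. We chain such neurons through blocks $2,\dots,L$, choosing them so that the reference's own nonlinear response cannot overwhelm the chain. The first block stores the labels in a quadratic term of polynomially small amplitude, which the chain magnifies to the required margin.

**Corollary 3.4 (Lower bounds for every method).** *Under the hypotheses of Theorem 3.3, draw $N\le n$ inputs independently and uniformly from $X[x_1],\dots,X[x_n]$.*

*(a) For every learning rule there is $\theta\in\Theta_\tau$, with $|f_\theta|\ge2\Lambda$ on these $n$ inputs, such that the rule trained on the labels $\operatorname{sign}f_\theta$ has expected test error at least $\frac12(1-N/n)$.*

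*(b) Let each label be one of the two tokens, uniformly and independently of everything else. Let $\mathcal L_\theta$ be the last-position cross-entropy after applying the cap $\psi(x)=c_{\log}\tanh(x/c_{\log})$ to all logits. Let $\widehat{\mathbb E}$ denote the sample average. Then*
$$\mathbb E\sup_{\theta\in\Theta_\tau}\big(\mathbb E\mathcal L_\theta-\widehat{\mathbb E}\mathcal L_\theta\big)\ \ge\ \Big(1-\frac N{2n}\Big)\psi(\Lambda).$$

Part (a) holds even if the learner knows the reference and the input distribution. It therefore also limits distribution-free guarantees for this class obtained by PAC-Bayes, compression or stability.

*Remark 3.5 (Token inputs and averaged losses).* The points $x_i$ are continuous embeddings. They become token inputs if they are added to the frozen embedding table, but we do not claim that a given table contains them. If $T=1$, repeating each input and its label along a sequence gives identical states at all positions. Corollary 3.4(b) then applies to the sequence-averaged loss of the source paper.

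### 3.3 Sharpness of the capacity and of the radius

Let $\operatorname{fat}(\tau)$ be the fat-shattering dimension of the scores at scale one. This is the largest $n$ for which there are inputs $X^1,\dots,X^n$ and levels $r_1,\dots,r_n$ such that every $Y\in\{\pm1\}^n$ has some $\theta\in\Theta_\tau$ with $Y_i(f_\theta(X^i)-r_i)\ge1$ for all $i$. Let $\operatorname{fat}_X(\tau)$ be the same quantity restricted to inputs $X[x]$ with $\|x-h_0\|\le1/d$.

**Proposition 3.6 (Upper bounds).** *Let $\tau\le1$.*

*(a) Every $\Lambda$-regular reference satisfies $\operatorname{fat}(\tau)=O\big(L^2dw\log(d\Lambda(1+1/\nu))\big)$.*

*(b) For the zero reference, put $\Pi=\nu^{-1/2}(1+3\Gamma\nu^{-1/2})^L$ and $m=\lceil32L\Pi\Gamma\sqrt d\,\rceil$. Then*
$$\operatorname{fat}(\tau)\le3Lm(d+w)\log_2(1+8m).$$
*If $\Pi<d/2$, then $\operatorname{fat}_X(\tau)\le1$.*

**Corollary 3.7 (The threshold).** *Fix $L$, $\nu\in(0,1]$ and $\beta\ge0$. Let $\tau=d^{-\beta}$, and let $d\to\infty$ with $d\le w\le4d$. Then the estimates in Table 1 hold.*

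| Radius exponent | Reference | $\operatorname{fat}_X(\tau)$ | $\operatorname{fat}(\tau)$ |
|---|---|---|---|
| $\beta<\frac16-\frac p{3L}$ | every reference that is $d^{o(1)}$-regular at $X$ | $d^{2+o(1)}$ | $d^{2+o(1)}$ |
| $\beta\ge\frac16-\frac1{12(L+1)}$ | the zero reference | $\le1$ | $\le d^{7/4+o(1)}$ |
| $\beta\ge\frac16$ | the zero reference | $\le1$ | $\le d^{3/2+o(1)}$ |

Table 1: Capacity on either side of the threshold. The first row is nonempty when $L>2p$.

*Proof.* Here $\Gamma=d^{1/2-3\beta}$. In the first row, (4) holds for large $d$, so Theorem 3.3 and Proposition 3.6(a) apply. In the second row, $\Pi$ and $\Pi\Gamma$ are $O(d^{1/4})$, and in the third they are $O(1)$. Proposition 3.6(b) gives both of these rows. □

Thus the radius beyond which every regular reference has quadratic capacity is $d^{-1/6+\Theta(1/L)}$. An individual reference may reach that capacity at a smaller radius.

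## 4 CONCLUDING REMARKS

Under (4), vacuity is a property of the class. At fixed depth and with $\Lambda=d^{o(1)}$, knowing that the target lies in $\Theta_\tau$ saves at most a factor $d^{o(1)}$ over parameter counting, in the worst case over distributions. No transport inequality can change this. The conclusion even holds around the zero reference, where every stagewise and composite Jacobian is the identity.

A certificate that beats parameter counting in this regime needs further information. It can use properties of the data distribution, or measure the fine-tuned model itself, as Wei & Ma (2020) do. The architecture can also be changed: our amplifier uses an unbounded gate, so the construction does not apply when preactivations are clipped at a constant.

We have not measured $\Lambda$ or the product (3) on a trained checkpoint. The threshold for an individual reference remains open, as do the threshold when attention weights also vary and the case of a prescribed token vocabulary.

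## APPENDIX OVERVIEW

Appendix A builds the amplifier and Appendix B builds the memory. Appendix C combines them. Appendices D and E prove the upper bounds and the examples.

The hypotheses of Theorem 3.3 are in force throughout Appendices A–C. With $Q=d\Lambda^L$, they imply
$$\Gamma\ge\Lambda^p,\qquad \Gamma^L\ge Q^p,\qquad \sqrt d\ge\tau\sqrt d\ge\tau^2\sqrt d\ge\Gamma,\qquad L\ge2p,\qquad 1/\tau\le d.\tag{5}$$
We write $\Lambda^{O(1)}$ for an absolute power of $\Lambda$. A quantity is *tame* if its modulus is at most an absolute power of $Q$. It is *non-negligible* if its reciprocal is tame. None of these exponents depends on $p$, which is chosen last. In particular, $\Lambda^{O(1)}/\sqrt\Gamma$ can be made smaller than any given absolute power of $1/\Lambda$.

We use the Schwarz lemma in the following form. If $F$ is holomorphic with $\|F\|\le B$ on the ball of radius $r$ about $x_0$, then $\|F(x)-F(x_0)\|\le2B\|x-x_0\|/r$ on that ball.

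## A THE AMPLIFIER

**Lemma A.1.** *There are a silent edit of blocks $2,\dots,L$ within the budget $\tau$, a non-negligible radius $r_0$, and functions $s_0,s_+,s_-$ on the complex ball $\|h-h_1\|<r_0$ with the following properties. The functions are holomorphic, bounded by one, and real at real points. Moreover:*

*(a) $s_0(h_1)=0$, and $\nabla s_0(h_1)\cdot e_*=-1$ for some real unit vector $e_*$.*

*(b) $|s_\pm-s_0|\le\Gamma^{-L/4}$.*

*(c) If $h$ is real and $s_\pm(h)=0$, then the edited blocks, started from the last row $h$, produce logits with $\pm\varphi_1\ge\Lambda$ and $\pm\varphi_2\le-\Lambda$.*

*Proof.* Each block receives one output edit and one gate edit.

**Step 1: trajectories with injected signals.** Let $\widetilde\Phi_\ell$ be the block map after its output edit, which will have norm at most one, and before its gate edit. Then $\widetilde\Phi_\ell(h_{\ell-1})=h_\ell$.

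Within complex distance $\Lambda^{-2}$ of $h_{\ell-1}$, each preactivation moves by at most one. In that region the map from preactivations to activations acts neuron by neuron, with derivatives $O(\Lambda)$. We can therefore fix $M=\Lambda^{O(1)}$, with $M\ge16\Lambda$ and independent of the edits, such that $\widetilde\Phi_\ell$ and $Z_\ell$ are holomorphic and $M$-Lipschitz within distance $1/M$ of $h_{\ell-1}$.

We will choose real unit vectors $\hat o_1,\dots,\hat o_{L-1}$. For $y\in\mathbb C^{L-1}$ define
$$q_1=h+y_1\hat o_1,\qquad q_\ell=\widetilde\Phi_\ell(q_{\ell-1})+y_\ell\hat o_\ell,\qquad \xi_\ell(h,y)=Z_\ell(q_{\ell-1})-z_\ell .$$
For $2\le\ell\le L$, the function $\xi_\ell$ involves only $y_1,\dots,y_{\ell-1}$ and the choices made in earlier blocks. Put
$$B_\ell=M^{\ell-1}\|h-h_1\|+\sum_{k<\ell}M^{\ell-k}|y_k|.$$
By induction, wherever $B_\ell<1$ the function $\xi_\ell$ is holomorphic and
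$$\|q_{\ell-1}-h_{\ell-1}\|\le B_\ell/M,\qquad\|\xi_\ell\|\le B_\ell,\qquad\|\partial_k\xi_\ell\|\le M^{\ell-k}.\tag{6}$$
Here $\partial_k=\partial/\partial y_k$.

**Step 2: choosing the neurons.** Choose a unit vector $\hat o_1=e_*$ with $\|e_*K_2\|\ge1/\Lambda$. Treat the blocks $\ell=2,\dots,L$ in order.

We first find neurons whose reference up vectors barely respond to the earlier injections. By (6), $\xi_\ell(h_1,\cdot)$ is holomorphic with norm at most one near the closed polydisc $|y_k|\le M^{-2(\ell-k)}$. Average the inequality $\sum_a|u_{\ell a}\cdot\xi_\ell|^2\le\Lambda^2$ over the boundary torus of this polydisc. All but at most $w/8$ neurons have mean square at most $8\Lambda^2/d$.

Let $u$ be the up vector of such a neuron. Parseval's identity and Cauchy–Schwarz, applied to the power series of $u\cdot\xi_\ell$, give
$$|u\cdot\xi_\ell(h_1,y)|\le\frac{\sqrt8\,\Lambda}{\sqrt d}\prod_{j\ge1}(1-4^{-j})^{-1/2}\le\frac{4\Lambda}{\sqrt d}\quad\text{when all }|y_k|\le(2M^2)^{-(\ell-k)}.$$
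On the polydisc with half these radii, Cauchy's estimate and $M\ge16\Lambda$ yield
$$|u\cdot\partial_k\xi_\ell(h_1,y)|\le M^{3(\ell-k)}/\sqrt d.\tag{7}$$

We also impose a condition on the down row $o$ of the neuron.

- If $\ell<L$, require $\|oK_{\ell+1}\|\ge\|o\|/\Lambda$. At least half of the neurons qualify, by (R3).
- If $\ell=L$, require $\|oD\varphi(h_L)\|\le4\Lambda^3/\sqrt d$. At least half qualify, because $\|D\varphi(h_L)\|_F\le2\Lambda^2$ and hence $\sum_a\|o_{La}D\varphi(h_L)\|^2\le4\Lambda^6$.

Since $w/2>w/8+2T$, some free neuron $a$ satisfies this condition and (7). Apply the output edit with $\alpha=\tau P'_{a\cdot}$ and a unit vector $e$ specified next. The edit has nuclear norm at most $\tau$. The chosen down row becomes $o'_\ell=o+\tau'e$, where $\tau'=\tau P'_{aa}\in[\tau/2,\tau]$.

For $\ell<L$, choose $e$ with $\|eK_{\ell+1}\|\ge1/\Lambda$ and $(oK_{\ell+1})\cdot(eK_{\ell+1})\ge0$. Then
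$$\|o'_\ell K_{\ell+1}\|\ge\frac{\sqrt{\|o\|^2+\tau'^2}}{\Lambda}\ge\frac{\|o'_\ell\|}{2\Lambda}.$$
Since $\|K_{\ell+1}\|\le\Lambda$, this also gives $\|o'_\ell\|\ge\tau/(2\Lambda^2)$. Set $\hat o_\ell=o'_\ell/\|o'_\ell\|$.

For $\ell=L$, use (R3) to choose $e$ with $eD\varphi(h_L)=\lambda_*(1,-1)$ and $\lambda_*\ge1/(2\Lambda)$.

Finally, put $\lambda_\ell=\|\hat o_{\ell-1}K_\ell\|\ge1/M$ and $v_\ell=\hat o_{\ell-1}K_\ell/\lambda_\ell$. Apply the gate edit (2) to the chosen neuron, with $G=\tau\sqrt d/(2\Lambda)$ and $v=\tau v_\ell/2$. By (5), $\sigma(G)\ge\Lambda$, and so $|b|\le2\Lambda^2/\sqrt d\le\tau/2$. The gate vector changes by at most $\tau/2+\Lambda^2/\sqrt d\le\tau$. All budgets are respected.

**Step 3: the response of an edited neuron.** Let $\gamma=\tau\sigma(G)/2\ge\tau^2\sqrt d/(8\Lambda)$. At the normalized input $z_\ell+\xi$, write the new activation minus the old one as $\gamma\chi_\ell(\xi)$. If $\phi$ denotes the old activation, then
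$$\chi_\ell(\xi)=v_\ell\cdot\xi+\tfrac2\tau\,u\cdot\xi+\varrho_\ell(\xi),\tag{8}$$
where
$$\gamma\varrho_\ell(\xi)=\sigma(G)b\,\hat z_\ell\cdot\xi+[\sigma(G+g'\cdot\xi)-\sigma(G)]\,u'\cdot(z_\ell+\xi)-[\phi(z_\ell+\xi)-\phi(z_\ell)].$$
We have $|\sigma(G)b|\le\Lambda$ and $|u'\cdot z_\ell|\le\Lambda$. Thus $\varrho_\ell(0)=0$, and $\|\nabla\varrho_\ell\|\le\Lambda^{O(1)}/\gamma$ for $\|\xi\|\le1/M$.

The fully edited block is
$$q\mapsto\widetilde\Phi_\ell(q)+\gamma\chi_\ell(Z_\ell(q)-z_\ell)\,o'_\ell .$$
For $\ell<L$, set $\gamma_\ell=\gamma\|o'_\ell\|\ge\Gamma/(16\Lambda^3)$. Given $h$ and a real number $t$, consider the following equations for $y$:
$$\chi_\ell(\xi_\ell(h,y))=y_\ell/\gamma_\ell\quad(2\le\ell<L),\qquad\chi_L(\xi_L(h,y))=t.\tag{9}$$
The first group says that $q_1,\dots,q_{L-1}$ is a trajectory of the edited network. The last equation prescribes the response of the final edited neuron.

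**Step 4: solving (9).** Let $\rho=M^{-8}$ and $r_0=M^{-10L}/d$. Take $\|h-h_1\|<r_0$, and take $y$ in the polydisc
$$\mathcal B=\{y:|y_k|\le\rho^{L-k}\text{ for all }k\}.$$
Then $B_\ell\le2M^{-7}$, and (7) applies at $(h_1,y)$. Write
$$\chi_\ell(\xi_\ell(h,y))=\lambda_\ell y_{\ell-1}+R_\ell(h,y).$$
We claim that
$$|\partial_{\ell-1}R_\ell|\le M^{-2},\qquad|\partial_kR_\ell|\le2M^{3(\ell-k)}\ \ (k\le\ell-2),\qquad|R_\ell(h,0)|\le\frac{\rho^L}{4M}.\tag{10}$$
To check the derivative bounds, consider the three terms of (8).

- The first term has $k$th derivative at most $M^{\ell-k}$. For $k=\ell-1$, its derivative differs from $\lambda_\ell$ by at most $\|DZ_\ell(q_{\ell-1})-DZ_\ell(h_{\ell-1})\|\le2MB_\ell\le4M^{-6}$, by the Schwarz lemma.
- For the second term, apply the Schwarz lemma in $h$ on the ball of radius $M^{-L}$. It gives $\|\partial_k\xi_\ell(h,y)-\partial_k\xi_\ell(h_1,y)\|\le2M^{2L}r_0\le1/(\Lambda d)$. With (7), the $k$th derivative of this term is at most $4M^{3(\ell-k)}/(\tau\sqrt d)$.
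- The third term has $k$th derivative at most $\Lambda^{O(1)}M^{\ell-k}/\gamma$.

For large $p$, the last two contributions total at most $M^{3(\ell-k)-6}$. This proves the derivative bounds. Also
$$|R_\ell(h,0)|\le(2+2\Lambda/\tau)M^{L-1}r_0\le M^{-9L},$$
which proves the rest of (10).

The system (9) is the fixed-point equation of the map
$$\mathcal T_t(y)_{\ell-1}=\frac{y_\ell/\gamma_\ell-R_\ell(h,y)}{\lambda_\ell}\qquad(2\le\ell\le L),$$
where $y_L/\gamma_L$ is read as $t$. For $\Gamma^{-1/2}\le\vartheta\le\rho$, define $\|y\|_\vartheta=\max_k|y_k|\vartheta^{k-L}$. By (10), the Lipschitz constant of $\mathcal T_t$ on $\mathcal B$ in this norm is at most
$$M\Big(\frac{16\Lambda^3}{\Gamma\vartheta}+M^{-2}+\sum_{j\ge2}2M^{3j}\vartheta^{j-1}\Big)\le\frac5M\le\frac12.\tag{11}$$

Suppose $|t|\le t_0:=\rho/(4M)$. Then $\|\mathcal T_t(0)\|_\rho\le1/2$, so $\mathcal T_t$ maps $\mathcal B$ into itself and has a unique fixed point $y(h,t)$ there. This point is a uniform limit of the iterates starting at zero. It is therefore holomorphic in $h$, and real for real $h$.

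Now apply (11) with $\vartheta=\Gamma^{-1/2}$. The maps $\mathcal T_t$ and $\mathcal T_0$ differ only in their last coordinate, so
$$\|y(h,t)-y(h,0)\|_\vartheta\le2M|t|/\vartheta\le1/\vartheta.$$
In the first coordinate this reads
$$|y_1(h,t)-y_1(h,0)|\le\Gamma^{-(L-2)/2}\le\Gamma^{-L/4}.\tag{12}$$

**Step 5: conclusions.** With $\tau'$ taken from block $L$, put
$$A=\frac{3\Lambda}{\tau'\lambda_*}\le\frac{12\Lambda^2}\tau,\qquad t_1=\frac A\gamma\le\frac{96\Lambda^3}\Gamma\le t_0 .$$
Define $s_0(h)=y_1(h,0)$ and $s_\pm(h)=y_1(h,\pm t_1)$. Part (b) is (12).

For small real $c$, the vector $(-c,0,\dots,0)$ solves (9) with $h=h_1+ce_*$ and $t=0$. Uniqueness gives $s_0(h_1+ce_*)=-c$, which proves (a).

If $s_\pm(h)=0$, then $q_1=h$, and the edited network started from $h$ ends at
$$\widetilde\Phi_L(q_{L-1})\pm Ao'_L=h_L+q\pm Ao\pm A\tau'e,\qquad\|q\|\le2M^{-7}.$$
Under $D\varphi(h_L)$, the last term becomes $\pm3\Lambda(1,-1)$. The term $q$ contributes at most $1/2$, and $Ao$ contributes at most $\Lambda^{O(1)}/(\tau\sqrt d)$.

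The total displacement from $h_L$ is at most $\Lambda^{O(1)}/\tau\le\|h_L\|/8$. By (1), the Taylor remainder of $\varphi$ is at most $\Lambda^{O(1)}/(\tau^2\sqrt d)$. The logits are therefore within one of $\varphi(h_L)\pm3\Lambda(1,-1)$. Together with (R1), this proves (c). □

## B THE MEMORY

**Lemma B.1.** *Let $s_0$ and $r_0$ be as in Lemma A.1, and let $k=\lceil d/(5\Lambda)\rceil$. There are points $x_{ij}$, $1\le i,j\le k$, within distance $1/d$ of $h_0$, a non-negligible $\eta>0$, and a continuous family of edits of block 1 indexed by $U\in[-1,1]^{k\times k}$, with the following properties. The edits preserve the prefix and obey the budget $\tau$. Their block maps $\Phi^U$ satisfy $\|\Phi^U(x_{ij})-h_1\|<r_0$ and*
$$U_{ij}\,s_0(\Phi^U(x_{ij}))\ge\eta\qquad\text{whenever }|U_{ij}|=1.\tag{13}$$

*Proof.* We omit the block index from neuron vectors. The symbol $\Phi$ denotes the first block with the edits made so far, and $S=s_0\circ\Phi$.

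By Cauchy's estimates, $s_0$, $\mathcal A_1$ and $Z_1$ have tame derivatives of orders one to three on the balls of half their respective radii. In this proof, $O(\cdot)$ hides tame factors. We will choose two small parameters, first $\iota$ and then $\epsilon$, each a sufficiently high absolute power of $1/Q$. The factors hidden in $O(\iota)$ do not depend on $\iota$, and no hidden factor depends on $\epsilon$.

At least $w/2-2T\ge k+1$ neurons are free and have gate at least $-\log\Lambda$. Label $k+1$ of them $0,1,\dots,k$. Neuron $0$ serves for calibration, and the others store the labels.

**Step 1: making the outputs visible.** Apply the output edit with $e=e_*$ and $\alpha=\tau\mathbf gP'/(2\sqrt w)$, where $\mathbf g$ is a standard Gaussian vector. By Markov's inequality, $\|\alpha\|\le\tau$ with probability at least $3/4$.

Using the edited down rows, define
$$c_a=\nabla s_0(\Phi(h_0))\cdot o_a .$$
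The edit is silent, so $\Phi(h_0)=h_1$. By Lemma A.1(a), $c_a$ equals a constant minus $\alpha_a$. For a free neuron, $\alpha_a$ has standard deviation at least $\tau/\sqrt{8w}$. Thus $\Pr(|c_a|<\tau/w^2)\le3w^{-3/2}$. By a union bound, we can fix $\alpha$ with $\|\alpha\|\le\tau$ and $|c_a|\ge\tau/w^2$ for $a=0,\dots,k$.

Apply the gate edit to neuron $0$ with $G=1$ and $v=0$. Its cost is at most $\Lambda^{O(1)}/\sqrt d\le\tau/4$.

**Step 2: creating curvature.** For $a=1,\dots,k$, add multiples of $\hat z_1$ to $g_a$ and $u_a$ so that their preactivations at $h_0$ move away from zero by $\iota$. The new values satisfy
$$|\bar g_a|\ge\iota,\qquad|\bar u_a|\ge\iota,\qquad\bar g_a\ge-\log\Lambda-1 .$$
Now $S(h_0)=O(\iota)$. Adding $b'\hat z_1$ to $u_0$ changes $S(h_0)$ by
$$b'c_0\sigma(1)\mu_1+O(b'^2+|b'|\iota).$$
The linear coefficient is non-negligible. By the intermediate value theorem, some $b'=O(\iota)$ restores $S(h_0)=0$.

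These edits have size $O(\iota)$, and they move $\Phi(h_0)$ by $O(\iota)$. Fix $\iota$ small enough that they cost at most $\tau/4$, that $\|\Phi(h_0)-h_1\|\le r_0/4$, and that the recomputed $c_a$ satisfy $|c_a|\ge\tau/(2w^2)$.

Consider the function $(g,u)\mapsto\sigma(g)u$ at $(\bar g_a,\bar u_a)$, along the direction
$$(\dot g_a,\dot u_a)=\big(\sigma(\bar g_a),\,-\sigma'(\bar g_a)\bar u_a\big).$$
Its first derivative in this direction is zero. Its second derivative is
$$\kappa_a=-\bar u_a\,\sigma(\bar g_a)\,(2\sigma'^2-\sigma\sigma'')(\bar g_a).$$
Differentiating $1/\sigma(g)=(1+e^{-g})/g$ twice gives
$$(2\sigma'^2-\sigma\sigma'')(g)=\frac{2+e^{-g}(g^2+2g+2)}{(1+e^{-g})^3}\ge\frac2{(1+e^{-g})^3}.$$
Hence $|\kappa_a|\ge2\iota^2(1+3\Lambda)^{-4}$. The numbers $\omega_a=c_a\kappa_a$, for $1\le a\le k$, are therefore tame and non-negligible.

**Step 3: choosing the inputs.** Let $E$ be spanned by the input singular vectors of $K_1$ whose singular values are at least $1/\Lambda$. Then $\dim E\ge d/\Lambda\ge4k+1$. The singular value decomposition gives a linear map $V$ from $E$ to the range of $P_1$, of norm at most $\Lambda$, such that
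$$(x\,DZ_1(h_0))\cdot V(f)=x\cdot f\qquad(x,f\in E).\tag{14}$$

Fix a unit vector $e_0\in E$, and add $\pm\frac{\tau}{4\Lambda}V(e_0)$ to $u_0$. This changes no preactivation at $h_0$. It changes the derivative $\partial_{e_0}S(h_0)$ by $\pm c_0\sigma(1)\tau/(4\Lambda)$. For at least one sign, the resulting derivative is non-negligible. Choose that sign, and keep $\Phi$ and $S$ fixed from now on.

Requiring $S$ and the $2k$ preactivations of neurons $1,\dots,k$ to have zero derivative at $h_0$ imposes at most $2k+1$ linear conditions on a direction. Choose orthonormal directions $e_1,\dots,e_k,f_1,\dots,f_k\in E$ satisfying all these conditions. For $|\delta|\le\epsilon$,
$$S(h_0+\epsilon(e_i+f_j)+\delta e_0)=\delta\,\partial_{e_0}S(h_0)+O(\epsilon^2).$$
For small $\epsilon$, the intermediate value theorem gives $\delta_{ij}=O(\epsilon^2)$ such that
$$x_{ij}=h_0+\epsilon(e_i+f_j)+\delta_{ij}e_0\qquad\text{satisfies}\qquad S(x_{ij})=-\frac{\epsilon^2\omega_i}{2d^4}.\tag{15}$$

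**Step 4: storing $U$.** Put
$$m=\frac{\min_a|\omega_a|}{2k\max_a|\omega_a|},\qquad v_a=d^{-2}\,V\Big(e_a+m\operatorname{sign}(\omega_a)\sum_jU_{aj}f_j\Big).$$
Obtain $\Phi^U$ from $\Phi$ by adding $\dot g_av_a$ to $g_a$ and $\dot u_av_a$ to $u_a$, for $a=1,\dots,k$. This costs at most $\Lambda^{O(1)}/d\le\tau/4$ in each matrix.

Each of the four steps has cost at most $\tau/4$ in the gate and up matrices, and the down matrix was edited only once. The budget is therefore respected. All changes to gate and up vectors are orthogonal to the earlier rows, so the prefix is preserved.

At $x_{ij}$, before this last edit, the preactivations of neuron $a$ are $(\bar g_a,\bar u_a)+O(\epsilon^2)$. The edit adds $\zeta_a(\dot g_a,\dot u_a)$ to them. Since $z_1\cdot v_a=0$, equation (14) gives
$$\zeta_a=Z_1(x_{ij})\cdot v_a=\frac{\epsilon}{d^2}\big(\mathbf 1_{a=i}+m\operatorname{sign}(\omega_a)U_{aj}\big)+O(\epsilon^2).$$
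By Step 2, the activation changes by $\frac12\kappa_a\zeta_a^2+O(\epsilon^3)$. The block output thus changes by $O(\epsilon^2)$. Along this change, $\nabla s_0$ is within $O(\epsilon)$ of $\nabla s_0(\Phi(h_0))$. Using (15), we obtain, uniformly in $U$,
$$\begin{aligned}s_0(\Phi^U(x_{ij}))&=S(x_{ij})+\tfrac12\sum_a\omega_a\zeta_a^2+O(\epsilon^3)\\&=\frac{\epsilon^2m|\omega_i|}{d^4}\Big(U_{ij}+\frac m{2|\omega_i|}\sum_a\omega_aU_{aj}^2+O(\epsilon)\Big).\end{aligned}$$
The middle term in parentheses has modulus at most $1/4$, by the choice of $m$.

Fix $\epsilon$ small enough that the last term also has modulus at most $1/4$, that $\|x_{ij}-h_0\|\le1/d$, and that $\|\Phi^U(x_{ij})-h_1\|\le r_0/2$. Then (13) holds with
$$\eta=\frac{\epsilon^2m\min_a|\omega_a|}{2d^4},$$
which is non-negligible. □

## C PROOFS OF THE LOWER BOUNDS

We use the Poincaré–Miranda theorem (see Kulpa, 1997): if a continuous map $F:[-1,1]^n\to\mathbb R^n$ satisfies $U_iF_i(U)\ge0$ whenever $|U_i|=1$, then $F$ has a zero.

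*Proof of Theorem 3.3.* Apply Lemmas A.1 and B.1. We have $\eta\ge Q^{-c}$ for an absolute constant $c$ independent of $p$. Choose $p>4c$, and large enough for the finitely many requirements above. By (5),
$$|s_\pm-s_0|\le Q^{-p/4}<\eta.$$

Take the $n=k^2$ points $x_{ij}$. Given signs $Y_{ij}$, define
$$F_{ij}(U)=s_{Y_{ij}}(\Phi^U(x_{ij})).$$
By (13), $U_{ij}F_{ij}(U)>0$ whenever $|U_{ij}|=1$. Hence $F(U)=0$ for some $U$.

Let $\theta_Y$ combine the corresponding edit of block 1 with the amplifier. This model belongs to $\Theta_\tau$ and preserves the prefix. Lemma A.1(c) gives the required logits at every $x_{ij}$. □

*Proof of Corollary 3.4.* For (a), take the target $\theta_Y$ with $Y$ uniformly random. A test input is absent from the sample with probability at least $1-N/n$. On that event its label is a fair sign, independent of the training data. The error averaged over $Y$ is therefore at least $\frac12(1-N/n)$, and some $Y$ attains at least the average.

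For (b), encode the two tokens by $y=\pm1$. The loss has the form
$$\mathcal L_\theta(x,y)=\bar{\mathcal L}_\theta(x)-y\Delta_\theta(x),\qquad\Delta_\theta=\tfrac12\big(\psi(\varphi_1)-\psi(\varphi_2)\big).$$
Let $Y_i$ be the label at the first occurrence of $x_i$ in the sample, or an independent fair sign if $x_i$ does not occur. The vector $Y$ is uniform and independent of the sampled inputs. Hence $\bar{\mathcal L}_{\theta_Y}$ contributes zero to the expected gap.

The term $y\Delta_{\theta_Y}(x)$ has population mean zero. In the sample, it is at least $\psi(\Lambda)$ at each first occurrence. At a repeated occurrence it has mean zero, because that label is independent of $Y$ and of the inputs. The expected fraction of repeated occurrences is at most $N/(2n)$. Bounding the supremum below by its value at $\theta_Y$ proves the claim. □

## D PROOFS OF THE UPPER BOUNDS

*Proof of Proposition 3.6.* Functions realizing different sign patterns differ by at least two at some input. Thus $2^{\operatorname{fat}(\tau)}$ is at most the size of any uniform cover of the scores at radius $1/2$.

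(a) Normalized rows have norm at most $\sqrt d$, and $\mathcal N$ is $\nu^{-1/2}$-Lipschitz. On normalized streams, every branch is $(d\Lambda)^{O(1)}$-Lipschitz in its input and in each of its matrices (Anonymous, 2027, Propositions C.2 and C.3). Changing each feedforward matrix by at most $\delta$ in spectral norm therefore changes every score by at most $(d\Lambda(1+1/\nu))^{O(L)}\delta$. A volumetric cover of the $3L$ spectral unit balls has at most $(1+2/\delta)^{3Ldw}$ elements. Choosing $\delta$ to make the score error $1/2$ proves the bound.

(b) The attention branches vanish. Suppose the three matrices of $F_\ell$ have spectral norm at most $\tau$. On the ball $\|z\|\le\sqrt d$, the map $F_\ell$ is $3\Gamma$-Lipschitz. Changing each matrix by $\delta$ within this spectral ball changes $F_\ell$ by at most $4\tau^2d\,\delta$.

It follows that the score is $2\Pi$-Lipschitz in the last row at every stage. Changing all the matrices by $\delta$ changes the score by at most $8L\Pi\tau^2d\,\delta$. Take $\delta=1/(16L\Pi\tau^2d)$, so that $m=\lceil2\tau/\delta\rceil$.

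A matrix of nuclear norm at most $\tau$ is within spectral distance $\tau/m\le\delta/2$ of its rank-$m$ truncation. That truncation factors through $\mathbb R^m$, with both factors of spectral norm at most $\sqrt\tau$. Cover each factor at radius $\delta/(8\sqrt\tau)$, with centers in the same spectral ball. This gives at most $(1+8m)^{m(d+w)}$ products, each of spectral norm at most $\tau$, which form a $\delta$-cover. Doing so for all $3L$ matrices proves the first assertion.

For two inputs in the local ball, $|f_\theta(X[x])-f_\theta(X[x'])|\le4\Pi/d$ for every $\theta$. Shattering the pair requires this difference to take two values at least four apart. That is impossible when $\Pi<d/2$. □

## E EXAMPLES OF REGULAR REFERENCES

*Proof of Proposition 3.2.* (a) Here $\mathcal A_\ell$ is the identity, $h_\ell=h_0$, $\mu_\ell=\sqrt{d/(1+\nu)}$, and $K_\ell=P_\ell/\sqrt{1+\nu}$. Both singular values of $D\varphi(h_L)$ equal $(1+\nu)^{-1/2}$. All preactivations, down rows and both logits vanish. Condition (R2) follows from (1).

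(b) The following statements hold with probability tending to one, with constants depending on $L$. All spectral norms are bounded. Given the earlier sublayers, the preactivations and logits are centered Gaussians of variance at most one, independent within a sublayer. Given also its inner matrices, each branch output is an isotropic Gaussian vector whose coordinate variance is bounded. All RMS radii therefore lie between $1/2$ and a constant. This gives (R1) with $\Lambda=O(\sqrt{\log d})$, and also $\mu_\ell=\|z_\ell\|\ge\sqrt{d/5}$.

For $T=1$ we have $\mathcal A_\ell(h)=h+\mathcal N(h)B_\ell$, where $B_\ell$ is the product of the value and output matrices. Thus (1) gives (R2). Since $D\mathcal N$ is a scalar matrix plus a matrix of rank one,
$$K_\ell=c(I+c'B_\ell)+E_\ell .$$
Here $c,c'$ are bounded above and away from zero, and $E_\ell$ has bounded norm and rank at most three. We have $\operatorname{tr}B_\ell=o(d)$, so
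$$\|K_\ell\|_F^2\ge(\operatorname{tr}K_\ell)^2/d=\Omega(d).$$
As $\|K_\ell\|$ is bounded, a constant fraction of its singular values are bounded away from zero.

The rows $o_{\ell a}$ are independent of $B_{\ell+1}$. Uniformly in $a$, their norms tend to one and $o_{\ell a}\cdot(o_{\ell a}B_{\ell+1})$ tends to zero. Also $\sum_a\|o_{\ell a}E_{\ell+1}\|^2=O(1)$. Hence $\|o_{\ell a}K_{\ell+1}\|$ is bounded away from zero for all but boundedly many neurons. Finally, $C_1$, $C_2$ and $h_L/\|h_L\|$ are asymptotically orthonormal, which gives the condition on $D\varphi(h_L)$. This proves (R3).

(c) In one head, perturb the last query, key and value by complex vectors of norm at most $\Lambda^{-c}$, where $c$ is a sufficiently large absolute constant. Every attention score moves by at most $1/2$. Each exponential is then multiplied by a number with real part at least $1/2$ and modulus at most $2$. The perturbed softmax weights are consequently holomorphic, with $\ell_1$ norm at most $4$.

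The head output is therefore holomorphic and bounded by $\Lambda^{O(1)}$. By Cauchy's estimate, it is $\Lambda^{O(1)}$-Lipschitz on the ball of half the radius. Sum the squared estimates over the heads, noting that each key and value is shared by at most $\Lambda$ heads. Composing with the projection matrices, and with $\mathcal N$ by means of (1), proves (R2). □
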